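\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}
\newtheorem{proc}{Procedure}
\theoremstyle{remark}
\newtheorem{xmpl}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\Apre}{A_{\texttt{pre}}}
\newcommand{\bpre}{b_{\texttt{pre}}}
\newcommand{\apost}{a_{\texttt{post}}}
\newcommand{\idE}{\mathcal{E}_{\texttt{ID}}^+}
\newcommand{\tl}{\tau_{\texttt{l}}}
\newcommand{\tu}{\tau_{\texttt{u}}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\be}{\boldsymbol{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
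\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ex}{ex}

\title{Optimal Confidence Sets under Synthetic Parallel Trends\\ with Many Units and Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Synthetic Parallel Trends assumption of Liu (2025), a treatment effect is bounded by two linear programs with estimated coefficients. Liu's confidence set is valid point-wise, with the numbers of units $K$ and pre-treatment periods $T_0$ held fixed. I determine how precise inference can be when both are large. Given only a bound on the covariance of the outcomes, I construct an interval that covers the entire identified set in finite samples, with no rank condition. Its endpoints solve two semidefinite programs. Its excess length is minimax optimal, up to a universal constant, jointly in the cell size, $K$, $T_0$, the confidence level, the rank of the pre-trend matrix, and the sensitivity of the linear programs. The interval uses neither the rank nor the sensitivity, and the lower bound applies even to procedures that know both. A second interval needs no covariance bound and no critical value. Under a third-moment condition, its coverage error is bounded independently of $K$ and $T_0$.

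\medskip
\noindent\textsc{Keywords}: synthetic control, partial identification, linear programs with estimated coefficients, minimax length.
\end{abstract}

\section{Introduction}

Panels used for policy evaluation often contain many control units and many periods, but only a moderate number of individuals in each unit-period cell. A longer pre-treatment history rules out more weighting schemes, and more controls make a good match more plausible. Each additional period and unit, however, must be estimated. Whether the resulting bounds can be learned from data depends on the balance between these forces.

Liu (2025) introduces Synthetic Parallel Trends (SPT). With convex weights, SPT says that the untreated trend of the treated unit is a time-invariant convex combination of the control trends. Theorem 4.1 of that paper gives a confidence set that covers each element of the identified set asymptotically, for a fixed data generating process (DGP) with finite second moments. The theorem allows the trend matrix to have any rank, which matters because two-way fixed effects and factor models make this matrix rank-deficient. It leaves uniform validity open, holds $K$ and $T_0$ fixed, and does not address the length of the set. The accompanying simulation has $50$ units, $40$ periods, and about $423$ observations per cell.

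In this paper, I find the best attainable precision. Let $m$ be the cell size and $\sigma^2$ a bound on the covariance of individual trends. Let $r$ be the rank of the matrix of pre-trend gaps between the controls and the treated unit. Let $H$ be the sensitivity of the linear programs, which converts pre-treatment imbalance into error in the treatment effect. I show that the minimax distance by which a level-$(1-\alpha)$ confidence set extends beyond the identified set is, up to universal constants,
\begin{equation}\label{eq:intro}
\frac{\sigma}{\sqrt m}\left\{\sqrt{\log(K/\alpha)}+H\Big(r+\sqrt{T_0\log(K/\alpha)}+\log(K/\alpha)\Big)^{1/2}\right\}.
\end{equation}

Theorem \ref{thm:upper} gives an interval that attains \eqref{eq:intro} and covers the whole identified set in finite samples. It assumes only two moments and needs no knowledge of $r$ or $H$. It requires $m$ to exceed a multiple of $\sqrt{T_0\log(K/\alpha)}+\log(K/\alpha)$, which is necessary for \eqref{eq:intro} to be small when $H>0$ is fixed. Theorem \ref{thm:lower} shows that every term in \eqref{eq:intro}, including each logarithm, is unavoidable. This remains so with Gaussian outcomes, known $r$ and $H$, and coverage required only for one element of the identified set at a time.

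I also give a simpler interval built from sample means (Theorem \ref{thm:hull}). Under exactly the assumptions of Liu's theorem, it asymptotically covers the whole identified set with excess length $O_p(n^{-1/2})$, where $n$ is the total sample size. The original set has excess length at least of order $n^{-1/4}$ (Remark \ref{rem:liu}).

\subsection{Related Literature}

The closest work concerns linear programs with estimated coefficients. Gafarov (2025), Goff and Mbakop (2025), and Cox, Shi, and Shimizu (2025) obtain uniform validity under rank conditions or constraint qualifications. Cho and Russell (2024) perturb the program, and Voronin (2025) penalizes it. Two more recent papers apply directly to convex SPT. Bai, Ponomarev, Santos, Shaikh, Tabord-Meehan, and Torgovitsky (2026) prove uniform asymptotic size control for a sample-splitting test while the dimensions grow, and list SPT among their examples. Budanova and Mbakop (2026) obtain root-$n$ intervals at each fixed DGP without constraint qualifications. When the variables have known bounds, they also give a uniformly valid version, which solves a nonconvex program in each bootstrap draw. Uniform validity, growing dimensions, and point-wise root-$n$ length are therefore each available. To my knowledge, none of these papers determines the optimal dependence of length on the dimensions. I contribute that dependence, together with finite-sample coverage and an interval that attains it by convex programming.

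The upper bound uses several known ideas. Multiplying estimates from independent subsamples removes the bias of a quadratic criterion; see Angrist and Krueger (1995), Chen and Qin (2010), and Mikusheva and Sun (2022). I combine this with the standard doubly nonnegative relaxation of quadratic programs on the simplex (e.g., Bomze and de Klerk, 2002). For heavy tails, I start from the mean estimators of Lugosi and Mendelson (2019) and Hopkins (2020). Their guarantee concerns the Euclidean norm of the error, and used alone it would replace $\sqrt{T_0\log(K/\alpha)}$ in \eqref{eq:intro} by $T_0$. Lemma \ref{lem:robust} instead controls projections and inner products of errors. It treats high-variance directions separately, as do Lai, Rao, and Vempala (2016), and uses self-normalized martingale bounds (Bercu and Touati, 2008; de la Pe\~na, Lai, and Shao, 2009). The second interval adapts the convex hull method of Kuchibhotla, Balakrishnan, and Wasserman (2024).

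The lower bound uses the mixture method of minimax testing (Ingster and Suslina, 2003). Building on Juditsky and Nemirovski (2002), Blanchard, Carpentier, and Gutzeit (2018) show that testing whether a Gaussian mean lies in an orthant of $\R^q$ requires separation of order at least $\sqrt q/(\log q)^{3/2}$. To match \eqref{eq:intro} when $r$ is comparable to $K$, I need separation $\sqrt q$ for a polytope with at most $q$ vertices. Lemma \ref{lem:polytope} constructs one from secret sharing (Shamir, 1979), code concatenation (Forney, 1966), and the exactness of local consistency constraints on trees (Wainwright and Jordan, 2008). Ben-Eliezer, Fischer, Levi, and Rothblum (2019) use iterated secret-sharing codes for lower bounds in property testing.

\textbf{Outline}: Section \ref{sec:setup} describes the model, and Section \ref{sec:id} defines the sensitivity. Section \ref{sec:inf} presents the intervals and the lower bound, followed by closing remarks in Section \ref{sec:conclusion}. The main proofs are in Appendix \ref{app:A}, and three supporting lemmas are in Appendix \ref{app:B}.

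\section{Setup and Notation}\label{sec:setup}

There are $K\geq2$ aggregate units, observed in periods $1,\dots,T_0$ and $T=T_0+1$. Unit $1$ is treated in period $T$. Let $\mu_t^k$ be the population mean of the observed outcome and $\Delta\mu_t^k\equiv\mu_t^k-\mu_{t-1}^k$. Each unit has $d\equiv T_0-1\geq1$ pre-trends, collected in $\theta_k\equiv(\Delta\mu_2^k,\dots,\Delta\mu_{T_0}^k)'$. In the notation of Liu (2025), $\Apre=[\theta_2,\dots,\theta_K]$, $\bpre=\theta_1$, and $\apost=(\Delta\mu_T^2,\dots,\Delta\mu_T^K)'$. Define the pre-trend gaps and the pairwise difference-in-differences estimands by
\[
M\equiv\Apre-\bpre\one',\qquad g\equiv\Delta\mu_T^1\,\one-\apost .
\]
Weights $\omega=(\omega_2,\dots,\omega_K)'$ range over the unit simplex $\Delta^{K-2}\subset\R^{K-1}$. The observable content of convex SPT is the following.

\begin{asm}[Convex SPT]\label{asm:spt}
There exists $\omega\in\Delta^{K-2}$ with $M\omega=0$.
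\end{asm}

The identified set for the treatment effect derived by Liu (2025) is
\[
\idE=\{g'\omega:\omega\in\Delta^{K-2},\ M\omega=0\}=[\tl,\tu].
\]

Liu's sampling scheme allows either an iid panel or repeated cross-sections. I condition on the unit and period labels of the observations and let $m$ be the size of the smallest cell. With panel data, let $X_{ki}\in\R^{T_0}$ be the first-differenced outcomes of the $i$-th person in unit $k$. With repeated cross-sections, form a time series from the $i$-th observation in each cell of unit $k$, and let $X_{ki}$ be its first difference. Given finite second moments, both schemes satisfy the next assumption conditionally on the labels.

\begin{asm}[Sampling]\label{asm:sample}
The vectors $\{X_{ki}:k\leq K,\ i\leq m\}$ are independent. For each $k$ they are identically distributed, with mean $(\theta_k',\Delta\mu_T^k)'$ and finite covariance matrix $\Sigma_k$.
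\end{asm}

Let $\mathcal P(\sigma)$ be the class of DGPs that satisfy Assumptions \ref{asm:spt}--\ref{asm:sample} and $\max_k\|\Sigma_k\|\leq\sigma^2$. This class allows heavy tails, heteroskedasticity, serial correlation, and singular covariances, and it does not bound the means. With repeated cross-sections, one can take $\sigma^2$ to be four times the largest cell variance. With panel data, one can take the largest absolute row sum of the matrices $\Sigma_k$, which is unaffected by individual fixed effects.

I measure the precision of a confidence set by its \textit{excess length},
\[
\ex(\CS)\equiv\sup_{\tilde\tau\in\CS}\dist(\tilde\tau,\idE),\qquad \ex(\emptyset)\equiv0 .
\]
An interval $\CS$ has length at most $\tu-\tl+2\ex(\CS)$.

\textbf{Notation.} I write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\be_j$ for a standard basis vector. For a symmetric matrix, $\Omega\succeq0$ means positive semidefinite and $\Omega\geq0$ means entrywise nonnegative. The constants $c,C,C_0,C_1$, and those hidden in $\lesssim$ and $\gtrsim$, are positive and universal.

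\section{Sensitivity of the Identified Set}\label{sec:id}

Sampling error makes it impossible to distinguish weights that balance the pre-trends from weights that nearly do. The cost of admitting the latter is measured by the \textit{sensitivity}
\begin{equation}\label{eq:H}
H\equiv\inf\big\{h\geq0:\ \dist(g'\omega,\idE)\leq h\|M\omega\|\ \text{ for all }\omega\in\Delta^{K-2}\big\}.
\end{equation}
This is an error bound in the sense of Hoffman (1952), stated for the objective of the program. It is a feature of the DGP and imposes no restriction, as standard duality shows.

\begin{prop}\label{prop:H}
Under Assumption \ref{asm:spt}, $H$ is finite and the infimum in \eqref{eq:H} is attained. If $\apost=\varphi_0\one+\Apre'\varphi$ for some $\varphi_0\in\R$ and $\varphi\in\R^d$, then $H\leq\|\varphi\|$.
\end{prop}

The condition in the second statement is the one for point identification in Proposition 3.2 of Liu (2025).

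\begin{xmpl}[Parallel Pre-Trends]
If all units have the same pre-trends, then $M=0$, every weight is feasible, and $H=0$. This includes two-way fixed effects, with or without a violation in period $T$.
\end{xmpl}

\begin{xmpl}[Linear Factor Models]\label{eg:factor}
Let the untreated means be $\lambda_t'\gamma_k$, with $F$ nonrandom factors. Let $\Lambda$ be the $d\times F$ matrix with rows $(\lambda_t-\lambda_{t-1})'$, $t\leq T_0$. Then $\rank M\leq F$. If $\Lambda'\Lambda\succeq d\,\underline{\xi}I$ for some $\underline\xi>0$, take $\varphi=\Lambda(\Lambda'\Lambda)^{-1}(\lambda_T-\lambda_{T_0})$ in Proposition \ref{prop:H}. This gives $H^2\leq\|\lambda_T-\lambda_{T_0}\|^2/(d\,\underline\xi)$.
\end{xmpl}

Write $\mathcal P(\sigma,r,h)$ for the DGPs in $\mathcal P(\sigma)$ with $\rank M\leq r$ and $H\leq h$.

\section{Optimal Inference on the Identified Set}\label{sec:inf}

Fix $\alpha\in(0,1)$ and define
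\begin{equation}\label{eq:rate}
x\equiv\log(26K^2/\alpha),\qquad \nu\equiv\sqrt{dx}+x,\qquad
R(r,h)\equiv\frac{\sigma}{\sqrt m}\Big\{\sqrt x+h\sqrt{r+\nu}\Big\}.
\end{equation}
Up to universal constants, $R(r,H)$ equals \eqref{eq:intro}.

The plug-in criterion $\|\widehat M\omega\|^2$ can have bias of order $\sigma^2d/m$, and this bias depends on the unknown covariances. I use instead the product $(\widehat M_1\omega)'(\widehat M_2\omega)$ of two independent estimates. The product need not be convex in $\omega$, so I replace $\omega\omega'$ by a symmetric matrix $\Omega$. For $\zeta\geq0$, let
\begin{equation}\label{eq:W}
\mathcal W(\widehat M_1,\widehat M_2;\zeta)\equiv\Big\{\Omega\one:\ \Omega\succeq0,\ \ \Omega\geq0,\ \ \one'\Omega\one=1,\ \ \tr(\widehat M_1'\widehat M_2\Omega)\leq\zeta\Big\}.
\end{equation}
This is a compact convex subset of $\Delta^{K-2}$. Optimizing a linear function over it is a semidefinite program in a $(K-1)\times(K-1)$ matrix.

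To allow heavy tails, I use Theorem 1.2 of Hopkins (2020) in the following form. There is a constant $C_0\geq8$ such that, for every $x\geq1$ and $N\geq C_0x$, a polynomial-time estimator $\texttt{SG}$ based on $N$ iid vectors with mean $\theta$ and covariance $\Sigma$ satisfies
\begin{equation}\label{eq:SG}
\PP\Big(N\|\texttt{SG}-\theta\|^2>C_0\big(\tr\Sigma+\|\Sigma\|x\big)\Big)\leq e^{-x}.
\end{equation}
Below, $C_1$ is a sufficiently large universal constant.

\begin{proc}[Finite-Sample Interval]\label{proc:main}
\leavevmode
\begin{enumerate}
\item In each unit, take two disjoint subsamples of size $4\lfloor m/8\rfloor$. In each subsample, estimate $\theta_k$ by applying Procedure \ref{proc:robust} of Appendix \ref{app:B} to the first $d$ coordinates of $X_{ki}/\sigma$ and multiplying the result by $\sigma$. Form the plug-in estimates $\widehat M_1$ and $\widehat M_2$.
\item Estimate each $\Delta\mu_T^k$ by applying $\texttt{SG}$ to the last coordinates of $X_{k1},\dots,X_{km}$. Form the plug-in estimate $\widehat g$.
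\item Report the interval
\[
\CS\equiv\Big\{\widehat g'\omega+t:\ \omega\in\mathcal W\big(\widehat M_1,\widehat M_2;C_1\sigma^2\nu/m\big),\ \ |t|\leq C_1\sigma\sqrt{x/m}\Big\}.
\]
\end{enumerate}
\end{proc}

\begin{theorem}\label{thm:upper}
For all $K\geq2$, $T_0\geq2$, $\alpha\in(0,1)$, and $m\geq C_1\nu$, and for every DGP in $\mathcal P(\sigma)$, the interval of Procedure \ref{proc:main} satisfies
\[
\PP\Big(\idE\subseteq\CS\ \text{ and }\ \ex(\CS)\leq C\,R(\rank M,H)\Big)\geq1-\alpha .
\]
\end{theorem}

The next result shows that no confidence set has a better rate.

\begin{theorem}\label{thm:lower}
Let $K\geq4$, $T_0\geq5$, $\alpha\in(0,1/4]$, and $h\geq0$, and let $r$ be an integer with $2\leq r\leq\min\{K-1,T_0-1\}$. Suppose that every cell has $m\geq1$ observations, under either sampling scheme. Let $\widetilde\CS$ be any confidence set such that $\PP(\tilde\tau\in\widetilde\CS)\geq1-\alpha$ for every DGP in $\mathcal P(\sigma,r,h)$ and every $\tilde\tau\in\idE$. Then some DGP in $\mathcal P(\sigma,r,h)$, with Gaussian outcomes and $\idE=\{0\}$, satisfies
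\[
\PP\big(\ex(\widetilde\CS)\geq c\,R(r,h)\big)>\alpha .
\]
\end{theorem}

Consider the smallest bound on excess length that a valid confidence set can guarantee with probability $1-\alpha$ over $\mathcal P(\sigma,r,h)$. By the two theorems, it is of exact order $R(r,h)$, and a single interval attains this order for all $r$ and $h$. For fixed $\sigma$, $\alpha$, and $h>0$, the bound tends to zero if and only if
\[
\frac{r+\sqrt{T_0\log K}+\log K}{m}\to0 .
\]
When the rank is low, the number of periods may thus be far larger than the cell size.

\begin{remark}[Sources of the Rate]
The term $\sqrt x$ arises because any one of the $K-1$ controls may be the relevant comparison. The term $r$ is the cost of deciding whether the treated unit lies in an $r$-dimensional convex hull. The term $\sqrt{dx}$ is the cost of searching over controls for an imbalance whose time profile is unknown. Strong factors remove the dependence on $T_0$. In Example \ref{eg:factor}, $\rank M+\nu\leq3dx$, so $R(\rank M,H)$ is of order $\sigma\sqrt{x/m}$ whenever $\|\lambda_T-\lambda_{T_0}\|^2/\underline\xi$ is bounded.
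\end{remark}

\begin{remark}[Length of the Original Confidence Set]\label{rem:liu}
Liu (2025) accepts $\tilde\tau$ when $\sqrt n\,\widehat Q_n(\tilde\tau)\leq c_{(1-\alpha+\varsigma)}(\tilde\tau)+\varsigma$. Here $\varsigma\in(0,\alpha)$ is a small constant, and $\widehat Q_n$ is the sample analog of
\[
Q(\tilde\tau)=\min_{\omega\in\Delta^{K-2}}\big\{\|M\omega\|^2+(g'\omega-\tilde\tau)^2\big\}\leq\dist(\tilde\tau,\idE)^2 .
\]
The critical value is a quantile of the limit of $\sqrt n(\widehat Q_n-Q)$. This limit is bounded in absolute value by $2\sqrt{Q(\tilde\tau)}\max_\omega\|\mathbb Z(\omega)\|$, where $\mathbb Z$ is the Gaussian limit of the estimated moments. The critical value therefore tends to zero along $\tilde\tau_n=\tu+\frac12\sqrt\varsigma\,n^{-1/4}$. Evaluating the sample criterion at a weight that attains $\tu$ gives $\sqrt n\,\widehat Q_n(\tilde\tau_n)\leq\varsigma/4+o_p(1)$. Hence, for any fixed $\varsigma$, the set contains $\tilde\tau_n$ with probability tending to one.
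\end{remark}

\subsection{An Interval without Critical Values}

Procedure \ref{proc:main} takes $\sigma$ as an input. Some restriction of this kind is needed for informative finite-sample inference on a mean (Bahadur and Savage, 1956). The next procedure depends only on $\alpha$ and uses ordinary sample means.

\begin{proc}[Convex Hull Interval]\label{proc:hull}
Let $B\equiv\lceil\log_2(4/\alpha)\rceil$ and suppose $m\geq2B$.
\begin{enumerate}
\item Divide each unit's observations into $2B$ folds of size $N\equiv\lfloor m/(2B)\rfloor$. Let $\overline M_j$ and $\overline g_j$ be the sample analogs of $M$ and $g$ in fold $j$.
\item Report the interval
\[
\overline\CS\equiv\conv\Big\{\overline g_j'\omega:\ j\leq B,\ \ \omega\in\bigcup_{b\leq B}\mathcal W(\overline M_{2b-1},\overline M_{2b};0)\Big\}.
\]
\end{enumerate}
\end{proc}

\begin{theorem}\label{thm:hull}
Let Assumptions \ref{asm:spt}--\ref{asm:sample} hold.
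\begin{enumerate}[(i)]
\item For a fixed DGP, $\liminf_{m\to\infty}\PP(\idE\subseteq\overline\CS)\geq1-\alpha$ and $\ex(\overline\CS)=O_p(m^{-1/2})$.
\item Suppose $\E|u'(X_{ki}-\E X_{ki})|^3\leq\kappa_3(u'\Sigma_ku)^{3/2}$ for all $k$ and $u$. Then, for all $K$ and $T_0$,
\[
\PP(\idE\subseteq\overline\CS)\geq1-\alpha\big(1+2\kappa_3/\sqrt N\big)^B .
\]
\item Suppose $\E\exp\{u'(X_{ki}-\E X_{ki})\}\leq\exp(\sigma^2\|u\|^2/2)$ for all $k$ and $u$. Then, for all $K$ and $T_0$, $\ex(\overline\CS)\leq C\sqrt B\,R(\rank M,H)$ with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Under the assumptions of Liu's Theorem 4.1, $m/n$ converges in probability to a positive constant. Part (i) then also holds unconditionally as $n\to\infty$, with excess length $O_p(n^{-1/2})$. Part (ii) gives uniform validity with no restriction on the growth of $K$ or $T_0$. Part (iii) gives the rate \eqref{eq:rate} at each fixed confidence level, without knowledge of $\sigma$.

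\section{Conclusion}\label{sec:conclusion}

This paper determines the minimax excess length of confidence sets under SPT with convex weights. Finite-sample coverage of the whole identified set, adaptation to the rank and the sensitivity, robustness to heavy tails, and computation by convex programming together cost only a constant factor.

The optimality statements concern rates. I have not optimized the constants in Procedure \ref{proc:main}, and I report no simulations, so existing tests may give shorter intervals in small, regular problems. The lower bound is for balanced designs. Sharp constants, and rates that exploit very unequal cell sizes, remain open.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. D., and A. B. Krueger (1995): ``Split-Sample Instrumental Variables Estimates of the Return to Schooling,'' \textit{Journal of Business \& Economic Statistics}, 13, 225--235.

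Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan, and A. Torgovitsky (2026): ``Inference for Linear Systems with Unknown Coefficients,'' arXiv:2604.24904.

Ben-Eliezer, O., E. Fischer, A. Levi, and R. D. Rothblum (2019): ``Hard Properties with (Very) Short PCPPs and Their Applications,'' arXiv:1909.03255.

Bercu, B., and A. Touati (2008): ``Exponential Inequalities for Self-Normalized Martingales with Applications,'' \textit{Annals of Applied Probability}, 18, 1848--1869.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018): ``Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\R^d$,'' \textit{Electronic Journal of Statistics}, 12, 3713--3735.

Bomze, I. M., and E. de Klerk (2002): ``Solving Standard Quadratic Optimization Problems via Linear, Semidefinite and Copositive Programming,'' \textit{Journal of Global Optimization}, 24, 163--185.

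Budanova, S., and E. Mbakop (2026): ``Inference on Linear Programs via Feasibility Testing,'' arXiv:2610.25453.

Chen, S. X., and Y.-L. Qin (2010): ``A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing,'' \textit{Annals of Statistics}, 38, 808--835.

Cho, J., and T. M. Russell (2024): ``Simple Inference on Functionals of Set-Identified Parameters Defined by Linear Moments,'' \textit{Journal of Business \& Economic Statistics}, 42.

Cox, G. F., X. Shi, and Y. Shimizu (2025): ``Testing Inequalities Linear in Nuisance Parameters,'' arXiv:2510.27633.

de la Pe\~na, V. H., T. L. Lai, and Q.-M. Shao (2009): \textit{Self-Normalized Processes}, Springer.

Forney, G. D. (1966): \textit{Concatenated Codes}, MIT Press.

Gafarov, B. (2025): ``Simple Subvector Inference on Sharp Identified Set in Affine Models,'' \textit{Journal of Econometrics}.

Goff, L., and E. Mbakop (2025): ``Inference on the Value of a Linear Program,'' working paper.

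Hoffman, A. J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \textit{Journal of Research of the National Bureau of Standards}, 49, 263--265.

Hopkins, S. B. (2020): ``Mean Estimation with Sub-Gaussian Rates in Polynomial Time,'' \textit{Annals of Statistics}, 48, 1193--1213.

Ingster, Y. I., and I. A. Suslina (2003): \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.

Juditsky, A., and A. Nemirovski (2002): ``On Nonparametric Tests of Positivity/Monotonicity/Convexity,'' \textit{Annals of Statistics}, 30, 498--527.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman (2024): ``The HulC: Confidence Regions from Convex Hulls,'' \textit{Journal of the Royal Statistical Society, Series B}, 86, 586--622.

Lai, K. A., A. B. Rao, and S. Vempala (2016): ``Agnostic Estimation of Mean and Covariance,'' \textit{IEEE Symposium on Foundations of Computer Science}.

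Liu, Y. (2025): ``Synthetic Parallel Trends,'' arXiv:2511.05870.

Lugosi, G., and S. Mendelson (2019): ``Sub-Gaussian Estimators of the Mean of a Random Vector,'' \textit{Annals of Statistics}, 47, 783--794.

Mikusheva, A., and L. Sun (2022): ``Inference with Many Weak Instruments,'' \textit{Review of Economic Studies}, 89, 2663--2686.

Shamir, A. (1979): ``How to Share a Secret,'' \textit{Communications of the ACM}, 22, 612--613.

Shevtsova, I. G. (2010): ``An Improvement of Convergence Rate Estimates in the Lyapunov Theorem,'' \textit{Doklady Mathematics}, 82, 862--864.

Voronin, A. (2025): ``Linear Programming Approach to Partially Identified Econometric Models,'' working paper.

Wainwright, M. J., and M. I. Jordan (2008): ``Graphical Models, Exponential Families, and Variational Inference,'' \textit{Foundations and Trends in Machine Learning}, 1, 1--305.
\par\endgroup

\appendix
\section{Proofs of Main Results}\label{app:A}

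\begin{proof}[Proof of Proposition \ref{prop:H}]
The program defining $\tu$ is feasible and bounded. By linear programming duality, there is a vector $y_{\texttt u}$ with $g\leq\tu\one+M'y_{\texttt u}$. Hence $g'\omega\leq\tu+\|y_{\texttt u}\|\|M\omega\|$ on the simplex. In the same way, $g'\omega\geq\tl-\|y_{\texttt l}\|\|M\omega\|$ for some $y_{\texttt l}$. The set in \eqref{eq:H} is therefore nonempty, and it is closed.

If $\apost=\varphi_0\one+\Apre'\varphi$, then $g'\omega=(\Delta\mu_T^1-\varphi_0-\varphi'\bpre)-\varphi'M\omega$ on the simplex. The term in parentheses is the only element of $\idE$, so $H\leq\|\varphi\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $N=\lfloor m/8\rfloor$. For $C_1$ large, $N\geq m/16\geq C_0\nu$. Let $r=\rank M$, and let $\Pi$ be the orthogonal projector onto the column space of $M$. Write $\widehat\theta_{kj}$ for the estimate of $\theta_k$ from subsample $j\in\{1,2\}$, and set $\xi_{kj}=\sqrt N(\widehat\theta_{kj}-\theta_k)/\sigma$.

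Apply Lemma \ref{lem:robust}(ii) to the $K^2$ independent pairs $(\xi_{k1},\xi_{l2})$. Apply Lemma \ref{lem:robust}(i), with $\Phi=\Pi$, to the $2K$ vectors $\xi_{kj}$. Apply \eqref{eq:SG} to the $K$ post-treatment trends. Outside an event of probability at most $(19K^2+13K)e^{-x}\leq\alpha$,
\begin{equation}\label{eq:good}
\max_{k,l}|\xi_{k1}'\xi_{l2}|\lesssim\nu,\qquad
\max_{k,j}\|\Pi\xi_{kj}\|^2\lesssim r+\nu,\qquad
\|\widehat g-g\|_\infty\leq2\sigma\sqrt{C_0x/m}.
\end{equation}
The constants in \eqref{eq:good} do not depend on $C_1$.

The columns of $\widehat M_j-M$ are $\sigma(\xi_{kj}-\xi_{1j})/\sqrt N$. For $C_1$ large, \eqref{eq:good} therefore implies, in the notation of Lemma \ref{lem:sdp},
\[
\eta\leq C_1\sigma^2\nu/m,\qquad s\lesssim\sigma\sqrt{(r+\nu)/m},\qquad \|\widehat g-g\|_\infty\leq C_1\sigma\sqrt{x/m}.
\]
By Lemma \ref{lem:sdp}(i), the weight set in Procedure \ref{proc:main} contains every $\omega\in\Delta^{K-2}$ with $M\omega=0$. Since $|\widehat g'\omega-g'\omega|\leq\|\widehat g-g\|_\infty$, it follows that $\idE\subseteq\CS$. For any $\widehat g'\omega+t\in\CS$, Proposition \ref{prop:H} and Lemma \ref{lem:sdp}(ii) give
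\begin{equation}\label{eq:excess}
\dist(\widehat g'\omega+t,\idE)\leq|t|+\|\widehat g-g\|_\infty+H\|M\omega\|\lesssim R(r,H),
\end{equation}
which is the bound on excess length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Step 1: a Gaussian submodel.} Let the outcomes be $\mathcal N(\mu_t^k,\sigma^2/4)$, independently across people and periods. The differencing matrix has norm at most $2$, so $\|\Sigma_k\|\leq\sigma^2$. Under either sampling scheme, the cell means are sufficient and independent, with standard deviation $\sigma/(2\sqrt m)$. Take this as the unit of measurement, which changes neither $\rank M$ nor $H$.

Let $p=\lfloor d/2\rfloor$, so that $p\geq\max\{2,d/3\}$. Given $v_1,\dots,v_K\in\R^p$ and $g_2,\dots,g_K\in\R$, set $\mu_{2j}^k=v_{kj}$ for $j\leq p$ and $\mu_T^k=-g_k$ for $k\geq2$. Set all other means to zero. Because $2p<T_0$, the vector $g$ agrees with its definition in Section \ref{sec:setup}. Moreover, for $\omega\in\Delta^{K-2}$,
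\[
\|M\omega\|=\sqrt2\,\Big\|\sum_{k\geq2}\omega_kv_k-v_1\Big\|,\qquad \rank M=\dim\operatorname{span}\{v_k-v_1:k\geq2\}.
\]
The data amount to observing each $v_k$ and $g_k$ with independent standard normal noise.

\textit{Step 2: reduction to two priors.} Suppose $\pi_0$ and $\pi_1$ are finitely supported priors on $\mathcal P(\sigma,r,h)$. Suppose a fixed number $L\geq0$ belongs to $\idE$ under $\pi_0$, while $\idE=\{0\}$ under $\pi_1$. Let $\QQ_0$ and $\QQ_1$ be the marginal laws of the data, and suppose that
\begin{equation}\label{eq:close}
\mathrm{TV}(\QQ_0,\QQ_1)\leq\frac14\qquad\text{or}\qquad\chi^2(\QQ_0\,\|\,\QQ_1)\leq\frac1{4\alpha}.
\end{equation}
Let $\mathcal A=\{L\in\widetilde\CS\}$. Validity gives $\QQ_0(\mathcal A)\geq3/4$. In the first case of \eqref{eq:close}, $\QQ_1(\mathcal A)\geq1/2$. In the second, the Cauchy--Schwarz inequality gives $9/16\leq(1+\chi^2)\QQ_1(\mathcal A)\leq\QQ_1(\mathcal A)/(2\alpha)$. In both cases $\QQ_1(\mathcal A)>\alpha$, so some DGP in the support of $\pi_1$ has $\PP(\ex(\widetilde\CS)\geq L)>\alpha$.

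In what follows, let $J=K-3$, let $k^*$ be uniform on $\{4,\dots,K\}$, and let $y=\log\{1+J/(4\alpha)\}$. Since $y\geq\log2$ and $e^y\geq K/(16\alpha)$, we have $y\gtrsim x$.

\textit{Step 3: the term $\sqrt x$.} Set all $v_k=0$, so that $M=0$ and $H=0$. Under $\pi_1$, let $g=0$. Under $\pi_0$, change $g_{k^*}$ to $L=\sqrt y$. The likelihood ratio is an average of $J$ independent variables with mean $1$ and second moment $e^y$ under $\QQ_1$. Hence $\chi^2=(e^y-1)/J=1/(4\alpha)$.

\textit{Step 4: reduction of the other terms to convex hull membership.} For $\rho>0$, set $v_2=v_1$, $g_2=0$, and $g_k=L=h\rho$ for $k\geq3$. Assumption \ref{asm:spt} holds with all weight on unit $2$. Let $\mathcal V=\conv\{v_3,\dots,v_K\}$.

If $v_1\in\mathcal V$, then $\idE=[0,L]$ and $H=0$. If $\dist(v_1,\mathcal V)\geq\rho$, then $\|M\omega\|\geq(1-\omega_2)\rho$ and $g'\omega=(1-\omega_2)h\rho$, so $\idE=\{0\}$ and $H\leq h$. It is thus enough to construct priors $\pi_0$ and $\pi_1$ of these two types that satisfy \eqref{eq:close} and the rank bound.

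\textit{Step 5: the term $h\sqrt x$.} Let $v_1=0$ and $\rho=\sqrt y$. Under $\pi_1$, let $v_k=\rho\be_1$ for $k\geq3$. Under $\pi_0$, change $v_{k^*}$ to $0$. The rank is $1$, and $\chi^2=1/(4\alpha)$ as in Step 3.

\textit{Step 6: the term $h(dx)^{1/4}$.} Define $\beta>0$ by $\beta^4=\min\{1,y/(3p)\}$. Let $w$ be uniform on $\{-\beta,\beta\}^{p-1}$ and independent of $k^*$, and let $\ell=\|w\|=\beta\sqrt{p-1}$. Under $\pi_1$, set
\[
v_1=0,\qquad v_3=(\ell,w')',\qquad v_k=-\ell\be_1\quad(k\geq4).
\]
Under $\pi_0$, change $v_{k^*}$ to $-v_3$, so that $0\in\mathcal V$. The rank is at most $2$ under both priors. Under $\pi_1$,
\[
\dist(0,\mathcal V)^2=\ell^2\min_{t\in[0,1]}\{(2t-1)^2+t^2\}=\ell^2/5\equiv\rho^2 .
\]

Let $Y_k$ be the noisy observation of the last $p-1$ coordinates of $v_k$. The law of $Y_3$ is the same under both priors. The likelihood ratio is $J^{-1}\sum_{k\geq4}\mathcal L_k$, where
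\[
\mathcal L_k=\int\exp(-w'Y_k-\ell^2/2)\,\pi(dw\mid Y_3)
\]
and $\pi(\cdot\mid Y_3)$ is the posterior of $w$ given $Y_3$. Under this posterior, the signs of the coordinates of $w$ are independent, with means $t_j=\tanh(\beta Y_{3j})$. Under $\QQ_1$ and given $Y_3$, the $\mathcal L_k$ are iid with mean $1$ and second moment
\[
\iint e^{w'\tilde w}\,\pi(dw\mid Y_3)\,\pi(d\tilde w\mid Y_3)=\prod_{j=1}^{p-1}\big(\cosh\beta^2+t_j^2\sinh\beta^2\big).
\]
The $t_j$ are independent, and $\E t_j^2\leq\beta^2(1+\beta^2)\leq2\beta^2$. For $z\in[0,1]$, $\cosh z\leq1+0.6z^2$ and $\sinh z\leq1.2z$. Each factor therefore has expectation at most $1+3\beta^4$, and
\[
\chi^2\leq(e^{3p\beta^4}-1)/J\leq1/(4\alpha).
\]
Here $\rho^2\gtrsim\min\{p,\sqrt{py}\}$. If $y\leq p$, this is $\sqrt{py}$. If $y>p$, Step 5 gives $\rho^2=y\geq\sqrt{py}$. In either case, one of the two constructions has $\rho^2\gtrsim\sqrt{dx}$.

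\textit{Step 7: the term $h\sqrt r$.} Let $q=\min\{r,p,K-2\}\geq r/3$. If $q<37$, then $r\lesssim y$ and Step 5 suffices. Otherwise, take the polytope and priors of Lemma \ref{lem:polytope}, scale them by $1/\sqrt2$, and embed $\R^q$ in $\R^p$. Let $v_3,\dots,v_K$ list the vertices, with repetition if needed, and draw $v_1=v_2$ from the two priors. The rank is at most $q\leq r$. Only units $1$ and $2$ are informative, and their two observations are equivalent to one observation of $v_1$ with covariance $I/2$. The first case of \eqref{eq:close} thus holds, with $\rho\gtrsim\sqrt r$.

The largest value of $L$ in these constructions is at least a universal multiple of $\sqrt x+h\sqrt{r+\nu}$. Restoring the unit $\sigma/(2\sqrt m)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
\textit{Coverage.} Let $\omega_{\texttt l}$ and $\omega_{\texttt u}$ be feasible weights that attain $\tl$ and $\tu$. By Lemma \ref{lem:sdp}(i) and convexity of $\overline\CS$, we have $\idE\subseteq\overline\CS$ unless one of the four statistics
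\begin{equation}\label{eq:four}
\omega_{\texttt l}'\overline M_{2b-1}'\overline M_{2b}\omega_{\texttt l},\qquad
\omega_{\texttt u}'\overline M_{2b-1}'\overline M_{2b}\omega_{\texttt u},\qquad
\overline g_b'\omega_{\texttt l}-\tl,\qquad
\tu-\overline g_b'\omega_{\texttt u}
\end{equation}
is strictly positive for every $b\leq B$. Each statistic is iid across $b$. If each is positive with probability at most $1/2+\epsilon$, then the probability of noncoverage is at most $4(1/2+\epsilon)^B\leq\alpha(1+2\epsilon)^B$.

For (i), fix a feasible $\omega$. If $\overline M_j\omega$ has zero covariance, the product in \eqref{eq:four} is zero almost surely. Otherwise, $N$ times the product converges in distribution to the inner product of two iid centered normal vectors with nonzero covariance. This limit is symmetric and has no atom at zero. Each of the last two statistics is either zero almost surely or, after scaling, asymptotically normal with mean zero and positive variance. One can therefore take $\epsilon=o(1)$.

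For (ii), condition on fold $2b$ in the first two statistics. Each statistic then has the form
\[
N^{-1}\sum_{i}\sum_{k=1}^Ka_k\,u'(X_{ki}-\E X_{ki})
\]
for fixed $u$ and $a_1,\dots,a_K$, where $i$ ranges over one fold. Let $s_k^2=a_k^2\,u'\Sigma_ku$. If all $s_k$ vanish, the statistic is zero. Otherwise, its Lyapunov ratio is at most $\kappa_3N^{-1/2}\sum_ks_k^3/(\sum_ks_k^2)^{3/2}\leq\kappa_3/\sqrt N$. The Berry--Esseen theorem for independent summands bounds the Kolmogorov distance to the normal law by this ratio (Shevtsova, 2010). One can therefore take $\epsilon=\kappa_3/\sqrt N$.

\textit{Length.} Distance to an interval is a convex function, so taking the convex hull does not increase excess length. For (i), all estimation errors are $O_p(m^{-1/2})$. Lemma \ref{lem:sdp}(ii), with $\zeta=0$, and the first inequality in \eqref{eq:excess} give the claim.

For (iii), each normalized error $\xi$, equal to $\sqrt N/\sigma$ times a centered fold mean, satisfies $\E e^{u'\xi}\leq e^{\|u\|^2/2}$. Use the last statement of Lemma \ref{lem:robust} for the pre-trends and the Chernoff bound for the post-trends, with $x+\log B\leq2x$ in place of $x$. The bounds \eqref{eq:good} then hold for all the folds used, up to constants and with $N$ in place of $m$. The exceptional event has probability at most $(19K^2+14K)e^{-x}\leq\alpha$. Since $N\geq m/(4B)$, Lemma \ref{lem:sdp}(ii) and the first inequality in \eqref{eq:excess} give the claim.
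\end{proof}

\section{Auxiliary Results}\label{app:B}

Notation introduced in each subsection is local to it.

\subsection{The Semidefinite Relaxation}

\begin{lemma}\label{lem:sdp}
Let $E_j=\widehat M_j-M$, and let $\Pi$ be the orthogonal projector onto the column space of $M$. Define $\eta=\max_{k,l}|(E_1'E_2)_{kl}|$ and $s=\max_{j,k}\|\Pi E_j\be_k\|$, and let $\mathcal W$ be the set in \eqref{eq:W}.
\begin{enumerate}[(i)]
\item $\mathcal W$ contains every $\omega\in\Delta^{K-2}$ with $\omega'\widehat M_1'\widehat M_2\omega\leq\zeta$. If $\eta\leq\zeta$, it contains every $\omega\in\Delta^{K-2}$ with $M\omega=0$.
\item Every $\omega\in\mathcal W$ satisfies $\|M\omega\|\leq2s+\sqrt{\zeta+\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $\Omega=\omega\omega'$. If $M\omega=0$, the criterion equals $\omega'E_1'E_2\omega\leq\eta$.

For (ii), let $\Omega$ be feasible in \eqref{eq:W} and set $t=\|M\Omega^{1/2}\|_F$. The entries of $\Omega$ are nonnegative and sum to one. Hence $|\tr(E_1'E_2\Omega)|\leq\eta$ and
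\[
\|\Pi E_j\Omega^{1/2}\|_F^2=\sum_{k,l}\Omega_{kl}(\Pi E_j\be_k)'(\Pi E_j\be_l)\leq s^2 .
\]
Using $\Pi M=M$ and the Cauchy--Schwarz inequality for the Frobenius inner product,
\[
\zeta\geq\tr(\widehat M_1'\widehat M_2\Omega)=t^2+\big\langle M\Omega^{1/2},\Pi(E_1+E_2)\Omega^{1/2}\big\rangle_F+\tr(E_1'E_2\Omega)\geq t^2-2st-\eta .
\]
Thus $t\leq2s+\sqrt{\zeta+\eta}$. Finally, $\|M\Omega\one\|\leq t\,\|\Omega^{1/2}\one\|=t$.
\end{proof}

\subsection{Estimating Pre-Trends with Two Moments}

Let $x\geq1$, $\nu=\sqrt{dx}+x$, and $\kappa=\nu/x$. Then
\begin{equation}\label{eq:kappa}
\kappa\geq1,\qquad\kappa x=\nu,\qquad\kappa\nu=(\sqrt d+\sqrt x)^2\geq d+x .
\end{equation}
The following estimator averages observations one at a time. Once a direction has accumulated too much variation, later observations are not used in that direction, and an independent estimate takes their place.

\begin{proc}[Pre-Trend Estimator]\label{proc:robust}
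The input consists of $4N$ vectors in $\R^d$.
\begin{enumerate}
\item Apply $\texttt{SG}$ to the first $N$ vectors to obtain a pilot estimate $\theta^\circ$.
\item Among the next $2N$ vectors, retain those with $\|X-\theta^\circ\|^2\leq N\kappa$. Let $Z_1,\dots,Z_N$ be the first $N$ retained. If there are fewer than $N$, return $\theta^\circ$.
\item Set $V_0=P_0=0$. For $i=1,\dots,N$, let
\[
U_i=(I-P_{i-1})(Z_i-\theta^\circ)/\sqrt N,\qquad V_i=V_{i-1}+U_iU_i',
\]
and let $P_i$ be the orthogonal projector onto the eigenspaces of $V_i$ with eigenvalues greater than $\kappa$.
\item Multiply the last $N$ input vectors by $P_N$ and apply $\texttt{SG}$ to obtain $\tilde\theta$. Return
\[
\widehat\theta=\frac1N\sum_{i=1}^N\big\{(I-P_{i-1})Z_i+P_{i-1}\tilde\theta\big\}.
\]
\end{enumerate}
\end{proc}

\begin{lemma}\label{lem:robust}
Let $N\geq C_0\nu$, and let the inputs be iid with mean $\theta$ and covariance $\preceq I$. Set $\xi=\sqrt N(\widehat\theta-\theta)$.
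\begin{enumerate}[(i)]
\item For each fixed matrix $\Phi$ with $d$ columns, $\|\Phi\xi\|^2\lesssim\|\Phi\|_F^2+\|\Phi\|^2\nu$ with probability at least $1-6e^{-x}$.
\item Let $\tilde\xi$ be obtained in the same way from an independent sample, possibly from a different distribution. Then $|\xi'\tilde\xi|\lesssim\nu$ with probability at least $1-19e^{-x}$.
\end{enumerate}
Both conclusions also hold for any independent random vectors $\xi,\tilde\xi\in\R^d$ whose moment generating functions are bounded by $u\mapsto e^{\|u\|^2/2}$.
\end{lemma}

\begin{proof}
I use the following bound twice. If $w_i\in[0,b]$ are adapted to a filtration $(\mathcal F_i)$ and $\sum_i\E[w_i\mid\mathcal F_{i-1}]\leq v$ for a constant $v$, then
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_iw_i>2v+bx\Big)\leq e^{-x}.
\end{equation}
Indeed, $e^z\leq1+2z$ on $[0,1]$, so $\exp\{\sum_i(w_i-2\E[w_i\mid\mathcal F_{i-1}])/b\}$ has mean at most one.

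\textit{Step 1: the retained observations.} By \eqref{eq:SG} and \eqref{eq:kappa}, $\|\theta^\circ-\theta\|^2\leq\kappa$ except with probability $e^{-x}$. Condition on such a pilot. Then $\E\|X-\theta^\circ\|^2\leq d+\kappa\leq2\kappa\nu$, so an observation is discarded with probability $\delta\leq2\nu/N\leq1/4$. By Hoeffding's inequality, fewer than $N$ are retained with probability at most $e^{-N/4}\leq e^{-x}$.

For the analysis, extend the second block to an infinite iid sequence. This changes the estimator only on that event, and it makes $Z_1,\dots,Z_N$ iid with the law of $X$ given retention. Their covariance is at most $I/(1-\delta)\preceq2I$. By the Cauchy--Schwarz inequality, their mean $\theta^*$ satisfies $\|\theta^*-\theta\|\leq\sqrt\delta/(1-\delta)$. Hence
\begin{equation}\label{eq:bias}
N\|\theta^*-\theta\|^2\leq4\nu,\qquad\|\theta^*-\theta^\circ\|^2\leq4\kappa .
\end{equation}

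\textit{Step 2: the projectors.} The matrix $V_{i-1}$ is block diagonal with respect to the range of $P_{i-1}$ and its orthogonal complement. The second block has norm at most $\kappa$. Adding $U_iU_i'$ changes only this block, and $\|U_i\|^2\leq\kappa$. By induction, the ranges of the $P_i$ are increasing and $\|V_N\|\leq2\kappa$.

Next, $\kappa\rank P_N\leq\tr V_N\leq\sum_i\|Z_i-\theta^\circ\|^2/N$. The summands lie in $[0,\kappa]$. Their means sum to at most $2\kappa\nu$, because retention can only lower the mean of $\|X-\theta^\circ\|^2$. By \eqref{eq:chernoff}, $\rank P_N\leq5\nu$ except with probability $e^{-x}$. Given such a $P_N$, \eqref{eq:SG} yields $N\|\tilde\theta-P_N\theta\|^2\leq6C_0\nu$ except with probability $e^{-x}$.

Since $P_{i-1}P_N=P_{i-1}$, we can write $\xi=S+\varrho$, where
\begin{gather*}
S=\sum_{i=1}^ND_i,\qquad D_i=(I-P_{i-1})(Z_i-\theta^*)/\sqrt N,\\
\varrho=\frac1{\sqrt N}\sum_{i=1}^N\big\{(I-P_{i-1})(\theta^*-\theta)+P_{i-1}(\tilde\theta-P_N\theta)\big\}.
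\end{gather*}
The four exceptional events so far have total probability at most $4e^{-x}$. Outside them, this decomposition holds for the actual estimator and $\|\varrho\|^2\lesssim\nu$.

\textit{Step 3: the martingale.} The $D_i$ are martingale differences with conditional covariance at most $2I/N$. Let $G=2I+\sum_iD_iD_i'$. By \eqref{eq:bias}, $\|D_i-U_i\|^2\leq4\kappa/N$. It follows that $\|D_i\|^2\leq4\kappa$ and
\begin{equation}\label{eq:Gnorm}
\|G\|\leq2+2\|V_N\|+8\kappa\leq14\kappa .
\end{equation}
For fixed $\Phi$, apply \eqref{eq:chernoff} to $\|\Phi D_i\|^2$. Except with probability $e^{-x}$,
\begin{equation}\label{eq:Gtrace}
\tr(\Phi G\Phi')\leq6\|\Phi\|_F^2+4\|\Phi\|^2\nu .
\end{equation}
For all real $z$, $e^{z-z^2/2}\leq1+z+z^2/2$. With $z=u'D_i$, the right side has conditional mean at most $e^{\|u\|^2/N}$. Iterating over $i$ gives
\begin{equation}\label{eq:exp}
\E\exp(u'S-u'Gu/2)\leq1\qquad\text{for all }u\in\R^d .
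\end{equation}

\textit{Step 4: proof of (i).} Assume $\Phi\neq0$ and set $t=1/(14\kappa\|\Phi\|^2)$. In \eqref{eq:exp}, put $u=\sqrt t\,\Phi'z$ and integrate over a standard normal vector $z$. This gives
\[
\E\Big[\det(I+t\Phi G\Phi')^{-1/2}\exp\Big\{\frac t2(\Phi S)'(I+t\Phi G\Phi')^{-1}\Phi S\Big\}\Big]\leq1 .
\]
By \eqref{eq:Gnorm}, $t\Phi G\Phi'\preceq I$. The integrand is therefore at least $\exp\{t\|\Phi S\|^2/4-t\tr(\Phi G\Phi')/2\}$. By Markov's inequality,
\[
\|\Phi S\|^2\leq2\tr(\Phi G\Phi')+56\|\Phi\|^2\nu
\]
except with probability $e^{-x}$. Combining this with \eqref{eq:Gtrace} and the bound on $\varrho$ proves (i).

\textit{Step 5: proof of (ii).} Condition on $\tilde\xi$ and use \eqref{eq:exp} with $u=\pm\tilde\xi/\kappa$. Except with probability $2e^{-x}$,
\[
|S'\tilde\xi|\leq\kappa x+\tilde\xi'G\tilde\xi/(2\kappa).
\]
Now condition instead on the first sample, and apply (i) to $\tilde\xi$ with $\Phi=G^{1/2}$ and with $\Phi=\varrho'$. Except with probability $12e^{-x}$,
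\[
\tilde\xi'G\tilde\xi\lesssim\tr G+\|G\|\nu,\qquad(\varrho'\tilde\xi)^2\lesssim\|\varrho\|^2\nu .
\]
By \eqref{eq:Gtrace} with $\Phi=I$ and \eqref{eq:kappa}, $\tr G\lesssim\kappa\nu$ except with probability $e^{-x}$. Together with \eqref{eq:Gnorm} and $\kappa x=\nu$, these bounds give $|S'\tilde\xi|+|\varrho'\tilde\xi|\lesssim\nu$. The exceptional probabilities sum to at most $(4+2+12+1)e^{-x}$.

For the last statement of the lemma, take $S=\xi$, $\varrho=0$, and $G=I$. Then \eqref{eq:Gnorm}--\eqref{eq:exp} hold, and Steps 4 and 5 apply unchanged.
\end{proof}

\subsection{A Convex Hull That Is Hard to Test}

\begin{lemma}\label{lem:polytope}
For every integer $q\geq37$, there are a polytope $\mathcal V\subset\R^q$ with at most $q$ vertices and finitely supported distributions $\pi_0,\pi_1$ with the following properties. The distribution $\pi_0$ is supported on $\mathcal V$, the distribution $\pi_1$ is supported on $\{v:\dist(v,\mathcal V)\geq c\sqrt q\}$, and
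\[
\mathrm{TV}\big(\pi_0*\mathcal N(0,I),\ \pi_1*\mathcal N(0,I)\big)\leq1/4 .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: a labeled forest.} For $i\geq0$, let $\F_i$ be the field with $f_i=2^{i+3}$ elements. Set $n_0=1$ and $n_{i+1}=f_in_i$. Let $N_0=\lfloor q/37\rfloor$, and choose $D$ with $n_D\leq N_0<n_{D+1}$. Take a forest of $b=\lfloor N_0/n_D\rfloor<f_D$ trees of height $D$. Leaves have height $0$, and a node of height $i+1$ has $f_i$ children, indexed by $u\in\F_i$. The forest has $N=bn_D$ leaves, where $q/148\leq N\leq q/37$, and it has $N/n_i$ nodes of height $i\leq D$.

Each node of height $i$ carries a \textit{label} in $\F_i$. Each node of height $i+1$ also carries a \textit{key} in $\F_i$. For each $i$, fix an injection $s\mapsto(s_1,s_2)$ from $\F_{i+1}$ into $\F_i^2$. A node with label $s$ and key $a$ gives its child $u$ the label
\begin{equation}\label{eq:share}
a+s_1u+s_2u^2 .
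\end{equation}
The root labels and the keys thus determine all labels. Write each leaf label as a standard basis vector of $\R^8$, and stack these into $z\in\{0,1\}^{8N}$, so that $\|z\|^2=N$. For $j\in\{0,1\}$, let $\mathcal Z_j$ be the set of vectors obtained when every root has label $j$. Let $\lambda_j$ be the distribution on $\mathcal Z_j$ induced by independent uniform keys.

\textit{Step 2: separation.} Suppose two labelings differ at a node of height $i+1$. Their polynomials \eqref{eq:share} differ by a nonzero polynomial of degree at most two, so they agree at no more than two of its $f_i$ children. By induction on height, labelings with different root labels agree on at most a fraction $\sum_{i\geq0}2/f_i=1/2$ of the leaves. Hence $z'\tilde z\leq N/2$ for $z\in\mathcal Z_1$ and $\tilde z\in\conv\mathcal Z_0$. Since $\|z-\tilde z\|\geq z'(z-\tilde z)/\sqrt N$,
\begin{equation}\label{eq:sep}
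\dist(z,\conv\mathcal Z_0)\geq\sqrt N/2\qquad\text{for all }z\in\mathcal Z_1 .
\end{equation}

\textit{Step 3: indistinguishability.} Suppose that $\epsilon z$ is observed with standard normal noise and that the keys are independent and uniform. Let $P_{i,s}$ be the law of the observations at the leaves descending from a node of height $i$ with label $s$. I claim that, for a small universal $\epsilon>0$,
\begin{equation}\label{eq:erase}
P_{i,s}=(1-\gamma_i)R_i+\gamma_iR_{i,s},\qquad\gamma_i\leq1/(2f_i^2),
\end{equation}
where $R_i$ and $R_{i,s}$ are probability laws and neither $R_i$ nor $\gamma_i$ depends on $s$.

For $i=0$, the integral of the pointwise minimum of the eight normal densities tends to one as $\epsilon\to0$. Choose $\epsilon$ so that it is at least $1-1/128$, and let $R_0$ be this minimum, normalized.

Suppose \eqref{eq:erase} holds at height $i$, and consider a node of height $i+1$. Call each child \textit{open} with probability $\gamma_i$, independently of one another and of the key. Draw the observations under an open child with label $s'$ from $R_{i,s'}$, and those under any other child from $R_i$. This generates $P_{i+1,s}$. By \eqref{eq:share}, the label of any single child is uniform, whatever $s$ is. Conditional on at most one child being open, the law of the observations therefore does not depend on $s$. The probability of two or more open children is
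\[
\gamma_{i+1}\leq f_i^2\gamma_i^2/2\leq1/(8f_i^2)=1/(2f_{i+1}^2),
\]
which proves \eqref{eq:erase}. The trees are independent, so the laws of the observations under $\lambda_0$ and $\lambda_1$ are within total variation distance $b\gamma_D\leq1/(2f_D)\leq1/4$.

\textit{Step 4: a small linear description of $\conv\mathcal Z_0$.} Assign to each internal node a probability vector on its possible (label, key) pairs, and to each leaf a probability vector on its possible labels. Stack these into $w\in\R_+^S$, where
\[
S\leq8N+\sum_{i\geq0}\frac N{n_{i+1}}f_{i+1}f_i=8N+N\Big(16+4+\frac12+\frac1{32}+\cdots\Big)\leq29N .
\]
Impose three sets of linear equations. Each probability vector sums to one. Each root has label $0$ with probability one. The label distribution of each child equals the one induced, through \eqref{eq:share}, by its parent's probability vector. Let $\mathcal A$ be the affine space of solutions, and let $Lw\in\R^{8N}$ be the part of $w$ that belongs to the leaves. Then
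\begin{equation}\label{eq:ext}
\{Lw:w\in\mathcal A,\ w\geq0\}=\conv\mathcal Z_0 .
\end{equation}
The inclusion $\supseteq$ follows from convexity, by taking point masses. For the converse, take a nonnegative $w\in\mathcal A$. Label the forest from the roots down, drawing each key from its conditional distribution under $w$ given the label of its node. By induction, each node has the distribution prescribed by $w$. Thus $Lw$ is the mean of a random element of $\mathcal Z_0$.

\textit{Step 5: the polytope.} Let $W$ be the set of $w\in\R_+^S$ whose entries sum to the number of nodes. It is a simplex with $S$ vertices, and it contains $\mathcal A\cap\R_+^S$. Let $\Psi(w)\in\R^S$ be $w$ minus its orthogonal projection onto $\mathcal A$. The map $\Psi$ is affine and vanishes exactly on $\mathcal A$. For $\Lambda>0$, define
\[
\mathcal V_\Lambda=\big\{\epsilon\,(Lw,\ \Lambda\Psi(w)):w\in W\big\}\subset\R^{8N+S}.
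\]
This polytope has at most $S\leq q$ vertices, and $8N+S\leq37N\leq q$. By \eqref{eq:ext}, it contains $(\epsilon z,0)$ for every $z\in\mathcal Z_0$.

For large $\Lambda$, every $(\epsilon z,0)$ with $z\in\mathcal Z_1$ is at distance at least $\epsilon\sqrt N/3$ from $\mathcal V_\Lambda$. Otherwise, since $W$ is compact and $\mathcal Z_1$ is finite, letting $\Lambda\to\infty$ along a subsequence would give $w\in W\cap\mathcal A$ and $z\in\mathcal Z_1$ with $\|Lw-z\|\leq\sqrt N/3$. This contradicts \eqref{eq:sep} and \eqref{eq:ext}.

Fix such a $\Lambda$ and pad all vectors with zeros to dimension $q$. Let $\mathcal V=\mathcal V_\Lambda$, and let $\pi_j$ be the law of $(\epsilon z,0)$ for $z\sim\lambda_j$. The separation follows from $N\geq q/148$, and the total variation bound follows from Step 3.
\end{proof}

\end{document}
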